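# The Number of Benders' Cuts Needed to Sequence an Operating Room

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We determine how many Benders' cuts are needed to certify a solution of the sample average approximation for sequencing and scheduling $n$ surgeries with $K$ scenarios. Cost rates are equal across surgeries, and durations are independent with bounded fourth central moments and comparable variability. For large $n$ and $K$, with high probability, proving any fixed fraction of the optimal cost takes $\exp(\Theta(n\min\{K,\log n\}))$ cuts, even if the cuts are chosen in the best possible way. When $K/\log n\to\infty$, proving a small fixed relative gap $\rho$ takes $(n!)^{1-\Theta(\rho)}$ cuts, and proving optimality takes $(n!)^{1-o(1)}$. In that regime we identify the exponent as the number of positions whose surgeries must be specified to force the bound. The lower bounds also hold for branch and bound with arbitrary disjunctions on the assignment variables.

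## 2 Introduction

An operating room (OR) manager must order the day's surgeries and announce their starting times before the durations are known. A standard model samples $K$ scenarios and minimizes the average cost of waiting and idle time. Once the order is chosen, the starting times come from a linear program, so Benders' decomposition is a natural method.

Mancilla and Storer [1] tried it. Their master problem became very hard as cuts accumulated, and they replaced it by a heuristic. Branch and bound also struggled. With ten surgeries and equal costs, its average time rose from 0.078 hours at 10 scenarios to 13.67 hours at 100.

Their NP-completeness theorem concerns specially constructed scenarios, so it does not explain the difficulty of sampled ones. It also leaves room for a faster master solver or a better cut selection rule. We therefore ask: *if the master problem could be solved for free and the cuts chosen with hindsight, how many cuts would a sampled instance need?*

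We answer this for equal cost rates and independent durations satisfying the moment condition (1) below. The following statements hold with high probability for large $n$.

- For $K$ above a constant, proving any fixed fraction of the optimum takes $\exp(\Theta(n\min\{K,\log n\}))$ cuts (Theorem 3). Scenarios thus enter the exponent until there are about $\log n$ of them.
- If $K/\log n\to\infty$, the number of cuts is $n^{r+o(n)}$, up to an $o(n)$ change in the bound being proved. Here $r$ is the number of positions that must be specified to force that bound (Theorem 9).
- In the same regime, a relative gap $\rho$ takes between $(n!)^{1-C\rho-o(1)}$ and $(n!)^{1-\rho+o(1)}$ cuts (Theorem 10). On the logarithmic scale, exact decomposition is complete enumeration.

The main idea is that cost comes only from variability, and a fractional assignment removes variability by averaging independent durations. As a result, one cut can charge substantially for only a few surgeries in each position.

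Section 3 reviews earlier work and Section 4 gives the model. Sections 5 and 6 prove the main results. Section 7 treats overtime and the cut aggregation of [1], and Section 8 concludes.

## 3 Literature Review

Two bodies of work are relevant: appointment sequencing, and lower bounds for integer programming methods.

In the first, [2] solved the scheduling problem for a fixed sequence by an L-shaped method, and [3] added binary sequencing variables. [1] developed the decomposition studied here. Hardness results appear in [1] and [4]. [5] compared integer formulations, both in theory and by experiment. [6] proved guarantees for sorting by variance, and [7] bounded the sample size needed to schedule a fixed sequence. We know of no earlier superpolynomial lower bound on the number of cuts or nodes for sampled instances of this problem.

In the second, [10] and [11] gave exponential lower bounds for branching on variables. [12] obtained such a bound for general disjunctions. [13] extended it to packing, covering and traveling salesman instances, and to a Gaussian perturbation of the cross-polytope. [15] is a recent probabilistic analysis of a different method, dual decomposition, on random packing programs. The closest idea to ours is in [14], where a convex integer program needs exponentially many outer approximation cuts because no cut can exclude two vertices of the cube.

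The counting principle behind such results, bounding how many integer points one cut or leaf can handle, is also ours. The bounds in [12], [13] and [14] concern exact solution of instances designed to be hard, or perturbations of them. Ours hold for typical samples of an applied model and for every fixed relative gap, and they come with matching upper bounds.

Theorem 9 is analogous to lifting theorems in communication complexity, such as [16], which show that general certificates are little better than partial assignments. We do not use those theorems.

## 4 Problem Statement

There are $n$ surgeries (jobs) with independent durations $Z_1,\dots,Z_n$. A unit of waiting costs $1$ and a unit of idle time costs $\kappa>0$. Overtime is added in Section 7. We assume that, in a suitable time unit and for a constant $\sigma>0$,

$$E(Z_j-EZ_j)^4\le 1,\qquad E|Z_j-EZ_j|\ge\sigma\qquad\text{for all } j. \tag{1}$$

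The distributions may differ. For example, they may come from any fixed finite list of nondegenerate truncated normal or lognormal laws. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and $\sigma$ and may change from line to line.

Suppose position $i$ has duration $Y_i$ and is allotted time $a_i$. Waiting and idle times are given by $W_1=0$ and

$$W_{i+1}=(W_i+Y_i-a_i)^+,\qquad S_i=(a_i-W_i-Y_i)^+ .$$

The value of the scheduling problem is

$$\Phi(Y)=\min_{a\in\mathbb R^{n-1}}E\sum_{i<n}(W_{i+1}+\kappa S_i).$$

Adding constants to the coordinates of $Y$ does not change $\Phi$, so we take $EZ_j=0$.

**Notation**

| Symbol | Meaning |
|---|---|
| $z$ | $K$ independent scenarios of $Z$, viewed as a random vector on $\{1,\dots,K\}$ |
| $\hat E$ | average over the scenarios |
| $\pi$ | a sequence, with job $\pi(i)$ in position $i$ |
| $Y_\pi$ | the vector $(Y_{\pi(1)},\dots,Y_{\pi(n)})$ |
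| $Y_{\pi,A}$ | $Y_\pi$ with the positions outside $A$ set to zero |
| $x$ | a doubly stochastic matrix, with $x_{ij}$ assigning job $j$ to position $i$ |
| $Q(x)$ | $\Phi(xz)$ |
| $\mathrm{OPT}$, $\mathrm{OPT}_\infty$ | $\min_\pi\Phi(z_\pi)$ and $\min_\pi\Phi(Z_\pi)$ |

Appendix A shows that $Q(x)$ is the value at $x$ of the linear relaxation in [1], including its strengthened big-M constraints.

### 4.1 Properties of the Formulation

For $v\in\mathbb R^n$ with $v_n=0$, summation by parts gives

$$\sum_{i<n}v_i(Y_i-a_i)=\sum_{i<n}(v_i-v_{i+1})W_{i+1}-\sum_{i<n}v_iS_i. \tag{2}$$

Let $U=\{u\in\mathbb R^n: u\ge0,\ u_i\le u_{i+1}+1 \text{ for } i<n,\ u_n=\kappa\}$. Taking $v=u-\kappa$ shows that the cost of an outcome is $g(Y-a)$, where $g(y)=\max_{u\in U}\sum_{i<n}(u_i-\kappa)y_i$. The maximizers are the $u\in U$ for which

$$S_i>0\Rightarrow u_i=0,\qquad W_{i+1}>0\Rightarrow u_i=u_{i+1}+1. \tag{3}$$

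For $M\ge\kappa+1$, define $g_M$ by adding the constraints $u_i\le M$, and put $\Phi_M(Y)=\min_a Eg_M(Y-a)$. With $\kappa_0=\min\{\kappa,1/2\}$, the choice $u_i=\kappa+\kappa_0\operatorname{sgn}y_i$ gives

$$g(y)\ge g_M(y)\ge\kappa_0\sum_{i<n}|y_i|. \tag{4}$$

A *price* is a random vector $u$ with values in $U$ and $Eu_i=\kappa$ for all $i$. Write $\langle u,Y\rangle=\sum_iE[(u_i-\kappa)Y_i]$. Then

$$\Phi(Y)=\max_{\text{prices }u}\langle u,Y\rangle,\qquad \Phi_M(Y)=\max_{\text{prices }u\le M}\langle u,Y\rangle. \tag{5}$$

Indeed, a minimizing $a$ exists by (4). The subgradients of a finite convex expectation are the expectations of subgradient selections [17], so the zero subgradient supplies an optimal price. An optimal price and an optimal $a$ for $\Phi$ satisfy (3) almost surely.

Both functionals are convex and positively homogeneous. By Jensen's inequality, neither increases when $Y$ is replaced by a conditional expectation. Since $g_M$ is $M$-Lipschitz in $\ell_1$,

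$$|\Phi_M(Y)-\Phi_M(Y')|\le M\sum_iE|Y_i-Y_i'|. \tag{6}$$

### 4.2 Certificates for a Lower Bound

Prices on the sample are, after a change of variables, the dual solutions of the scheduling subproblem. Each one gives the Benders' cut

$$\theta\ \ge\ \langle u,xz\rangle=\sum_{i,j}\hat E[(u_i-\kappa)z_j]\,x_{ij}.$$

The master problem minimizes $\theta$ over permutation matrices subject to its cuts.

**Definition 1.** *$N(\lambda)$ is the least number of convex sets of doubly stochastic matrices that together contain all permutation matrices and on each of which $Q\ge\lambda$. It is infinite if $\lambda>\mathrm{OPT}$.*

**Proposition 2.** *Let $\lambda\le\mathrm{OPT}$.*

*(a) $N(\lambda)$ is the least number of Benders' cuts that give the master problem a value of at least $\lambda$.*

*(b) Consider a branch and bound tree whose branching and cutting constraints are linear and involve only $x$. Suppose every sequence is feasible at some leaf, and every leaf's relaxation is infeasible or has value at least $\lambda$. Then there are at least $N(\lambda)$ leaves.*

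*(c) $N(\lambda)\le\min\{n!,4^{nK}\}$.*

*Proof.* The matrices at which a cut is at least $\lambda$ form a convex set on which $Q\ge\lambda$. Conversely, suppose $Q\ge\lambda$ on the convex hull of some permutation matrices. By (5) and the minimax theorem, a single cut is at least $\lambda$ on that hull. This proves (a). For (b), use the feasible regions of the leaves.

For (c), choose an optimal extreme price for each sequence. The prices form a polytope defined by equations and at most $2nK$ inequalities. A vertex is determined by its tight inequalities, so there are at most $4^{nK}$ vertices. □

Lower bounds on $N$ therefore apply to every cut selection rule, including that of [8]. They also allow integer L-shaped cuts [9] built on an initial bound below $\lambda$, since each such cut raises at most one sequence to $\lambda$.

## 5 Complexity of the Decomposition

**Theorem 3.** *Assume (1), and let $0<\gamma\le1$ and $\eta>0$. There are positive constants $c,C$, depending only on $\kappa,\sigma,\gamma,\eta$, such that for $n,K\ge C$, with probability at least $1-\eta$,*

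$$\exp\big(c\,n\min\{K,\log n\}\big)\le N(\gamma\,\mathrm{OPT})\le\min\{n!,4^{nK}\}.$$

A price can be of order $n$, because one delay may affect every later surgery. We first show that such large prices are of little use on most sequences. We then show that a bounded price has few substantial coefficients in each position, and count the sequences that use many of them.

### 5.1 Bounding the Prices

Let $W^\delta$ be the waiting times when the durations are $Y-EY$ and every allotment equals $\delta>0$.

**Lemma 4.** *If the $Y_i$ are independent, with mean zero and $EY_i^4\le16$, then $P(W_t^\delta\ge w)\le C(\delta w)^{-2}$ for all $t$ and $w>0$.*

*Proof.* We have $W_t^\delta=\max_{0\le k<t}(X_k-\delta k)$, where $X_k=Y_{t-1}+\dots+Y_{t-k}$. Since $EX_k^4\le48k^2$, Doob's inequality gives $P(\max_{k\le m}X_k\ge y)\le48m^2/y^4$.

Suppose $X_k\ge w+\delta k$, and let $j\ge0$ be the least integer with $k\le2^jw/\delta$. Then $X_k\ge2^{j-1}w$. Apply the inequality with $m=2^jw/\delta$ and $y=2^{j-1}w$, and sum over $j$. □

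Under these allotments, the expected total idle time is $(n-1)\delta+EW_n^\delta$. Taking $\delta=1$ shows that $\mathrm{OPT}_\infty\le Cn$.

For the rest of Sections 5 and 6, $\delta$ is a sufficiently small constant and $M=\delta^{-5}+\kappa$. Constants $c_\delta,C_\delta$ may also depend on $\delta$. Call $Y$ *regular* if

$$\sum_iE(W_i^\delta-\delta^{-4})^+\le\delta n.$$

Under the hypotheses of Lemma 4, each term is at most $C\delta^2$. Hence every $Z_{\pi,A}$ is regular.

In any one scenario, the centered sample values $z_j-\hat Ez_j$ also satisfy those hypotheses. By Markov's inequality, for a fixed $\pi$ the vector $z_\pi$ is regular with probability at least $1-C\delta$.

**Lemma 5.** *For every price $u$ there is a price $u'\le M$ such that $\langle u',Y\rangle\ge\langle u,Y\rangle-C\delta n$ for all regular $Y$ on the same probability space. In particular, $\Phi(Y)\le\Phi_M(Y)+C\delta n$ for regular $Y$.*

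*Proof.* Put $v_i=(u_i-\delta^{-5})^+$ and let $I_i$ indicate the event $u_i>\delta^{-5}$. Then

$$v_n=0,\qquad Ev_i\le\kappa,\qquad v_i-v_{i+1}\le I_i,\qquad EI_i\le\kappa\delta^5.$$

From one position to the next, $u-v=\min\{u,\delta^{-5}\}$ drops by at most $1$, and $Ev$ drops by at most $\kappa\delta^5$. Hence

$$u'=\kappa+\tau\,(u-v+Ev-\kappa),\qquad \tau=(1+\kappa\delta^5)^{-1},$$

is a price bounded by $M$.

Let $Y$ be regular. We may assume $EY=0$. By (2) with $a_i=\delta$,

$$\sum_iEv_iY_i\le\kappa\delta n+\sum_{i<n}E[I_iW^\delta_{i+1}]\le\kappa\delta n+\delta n+\delta^{-4}\kappa\delta^5n\le C\delta n.$$

Thus $\langle u',Y\rangle\ge\tau\langle u,Y\rangle-C\delta n$. The same allotments show that $\langle u,Y\rangle\le\Phi(Y)\le C\delta^{-4}n$. Since $1-\tau\le\kappa\delta^5$, the result follows. □

### 5.2 The Sequences Covered by One Cut

By (1), clipping and recentering $Z_j$ gives a mean-zero variable $Z_j'$ with $|Z_j'|\le b$ and $E|Z_j-Z_j'|\le\delta^2/M$. Here $b\ge1$ depends only on $\delta$ and $\kappa$. Let $z'$ be the corresponding sample. With probability at least $1-\delta$,

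$$M\sum_j\hat E|z_j-z_j'|\le\delta n. \tag{7}$$

Given a price $u\le M$ on the sample, call the pair $(i,j)$ *heavy* if $\hat E[(u_i-\kappa)z_j']>\delta$.

We use the bounded differences inequality [18]. Suppose a function of $m$ independent variables changes by at most $d$ when one variable changes. Then a deviation from its mean of at least $t$, in a given direction, has probability at most $\exp(-2t^2/(md^2))$.

**Lemma 6.** *There is a positive integer $H\le C_\delta(1+ne^{-c_\delta K})$ such that, with probability at least $1-e^{-K/4}$, every price $u\le M$ has at most $H$ heavy pairs in each position.*

*Proof.* Put $\zeta=\delta/M$ and

$$H=\Big\lceil\max\big\{4b^2/\zeta^2,\ en\exp(-\zeta^2K/(16b^2))\big\}\Big\rceil.$$

We may assume $H\le n$. For a set $J$ of $H$ jobs, let $X_J=\hat E\big|H^{-1}\sum_{j\in J}z_j'\big|$. Its mean is at most $b/\sqrt H\le\zeta/2$. Each of its $HK$ sample entries changes it by at most $2b/(HK)$, so

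$$P(X_J>\zeta)\le\exp(-\zeta^2HK/(8b^2)).$$

There are at most $(en/H)^H\le\exp(\zeta^2HK/(16b^2))$ sets $J$. Thus all $X_J\le\zeta$, except with probability at most $\exp(-\zeta^2HK/(16b^2))\le e^{-K/4}$.

If $(i,j)$ were heavy for every $j\in J$, averaging over $J$ would give $MX_J>\delta$, a contradiction. □

**Lemma 7.** *There is a constant $C_1$, depending only on $\kappa$, with the following property. Fix a nonempty set $\Pi$ of sequences before sampling. With probability at least $1-C\delta-e^{-K/4}$, the following holds for all $\lambda$ and all integers $0\le r\le n$. If $\Phi_M(z'_{\pi,A})<\lambda-C_1\delta n$ whenever $\pi\in\Pi$ and $|A|<r$, then*

$$N(\lambda)\ge\frac{|\Pi|}{n!}\cdot\frac{r!}{2H^r}.$$

*Proof.* With the stated probability, (7) and the conclusion of Lemma 6 hold, and $z_\pi$ is regular for at least half of the $\pi\in\Pi$. The last assertion follows from Markov's inequality.

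Fix a cut $u$, and take $u'$ from Lemma 5. Suppose that $\pi\in\Pi$, that $z_\pi$ is regular, and that $\langle u,z_\pi\rangle\ge\lambda$. Let $A$ be the set of positions $i$ for which $(i,\pi(i))$ is heavy for $u'$. Then

$$\Phi_M(z'_{\pi,A})\ge\langle u',z'_{\pi,A}\rangle\ge\langle u',z'_\pi\rangle-\delta n\ge\langle u',z_\pi\rangle-2\delta n\ge\lambda-C_1\delta n.$$

Hence $|A|\ge r$. The number of sequences with at least $r$ heavy pairs is at most

$$\binom nrH^r(n-r)!=\frac{n!\,H^r}{r!}.$$

The cuts must together cover at least $|\Pi|/2$ regular sequences, so Proposition 2(a) gives the result. □

*Proof of Theorem 3.* The upper bound is Proposition 2(c). For the lower bound, let $d_j=\hat E|z_j-\hat Ez_j|$. Since $d_j\le2\hat E|z_j-a|$ for every $a$, (4) gives

$$\Phi(z_\pi)\ge\frac{\kappa_0}{2}\sum_{i<n}d_{\pi(i)}. \tag{8}$$

The $d_j$ are independent and $Ed_j^2\le1$. Conditioning on one scenario gives $Ed_j\ge(1-1/K)\sigma\ge\sigma/2$. By Chebyshev's inequality, with probability at least $1-C/n$ we have $\sum_jd_j\ge\sigma n/3$ and $\max_jd_j\le\sigma n/12$. The right side of (8) is then at least $\alpha n$ for every $\pi$, where $\alpha=\kappa_0\sigma/8$.

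Apply Lemma 7 to the set of all sequences, with $\lambda=\gamma\alpha n$. Choose $\delta$ so that $C_1\delta\le\gamma\alpha/2$ and the term $C\delta$ in the failure probability is at most $\eta/2$. Since $\Phi_M(z'_{\pi,A})\le Mb|A|$, we may take $r=\lceil\gamma\alpha n/(2Mb)\rceil$. Therefore

$$N(\gamma\,\mathrm{OPT})\ge N(\gamma\alpha n)\ge\frac12\Big(\frac{r}{eH}\Big)^r.$$

By Lemma 6, $r/(eH)$ is at least a constant times $\min\{n,e^{c_\delta K}\}$. This proves the theorem once $n$ and $K$ are large enough. □

## 6 The Exponent with Many Scenarios

The argument for (8), applied to the true distribution, also gives $\mathrm{OPT}_\infty\ge\alpha n$ for $n\ge2$. An error of $\varepsilon n$ is therefore a small relative error.

**Definition 8.** *For $\lambda\le\mathrm{OPT}_\infty$, let*

$$r(\lambda)=\max_\pi\ \min\{|A|:\Phi(Z_{\pi,A})\ge\lambda\}.$$

In $Z_{\pi,A}$, the jobs in positions $A$ keep their random durations and the others are replaced by their means. Thus $r(\lambda)$ is the number of positions that must be specified, in the worst sequence, to force a cost of $\lambda$. It does not depend on the sample.

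**Theorem 9.** *Assume (1), and let $\varepsilon,\eta>0$. There is a constant $C$, depending only on $\kappa,\sigma,\varepsilon,\eta$, with the following property. Let $n\ge C$ and $K\ge C\log n$, and fix $\lambda\le\mathrm{OPT}_\infty-\varepsilon n$ before sampling. With probability at least $1-\eta$, we have $|\mathrm{OPT}-\mathrm{OPT}_\infty|\le\varepsilon n$ and*

$$C^{-n}\,n^{r(\lambda-\varepsilon n)}\le N(\lambda)\le C^n\,n^{r(\lambda+\varepsilon n)}.$$

*The upper bound is achieved by a branch and bound tree.*

**Theorem 10.** *Assume (1), and let $n\to\infty$ with $K/\log n\to\infty$. There is a constant $C_0$, depending only on $\kappa$ and $\sigma$, such that for every fixed $0\le\rho<1$, with probability tending to one,*

$$(n!)^{1-C_0\rho-o(1)}\le N\big((1-\rho)\mathrm{OPT}\big)\le(n!)^{1-\rho+o(1)}.$$

### 6.1 Cuts and Partial Assignments

We first compare the sample with the true distribution at all fractional assignments. A nonnegative matrix is *substochastic* if all its row and column sums are at most one.

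**Lemma 11.** *If $n\ge C_\delta$ and $K\ge C_\delta\log n$, then with probability at least $1-\delta$, every substochastic $x$ satisfies $|\Phi_M(xz')-\Phi_M(xZ')|\le5\delta n$.*

*Proof.* Let $G(x,a)=Eg_M(xZ'-a)$ and $\hat G(x,a)=\hat Eg_M(xz'-a)$. Both are at most $Mbn$ at $a=0$, and both are at least $\kappa_0(\|a\|_1-bn)$ by (4). Their minimizers therefore lie in an $\ell_1$ ball of radius $C_\delta n$. This ball has a $(\delta n/M)$-net with at most $C_\delta^n$ points.

To discretize $x$ we use Maurey's sampling argument [19]. Write $x$ as the mean of a random partial permutation matrix. Let $x'$ be the average of $R=\lceil(Mb/\delta)^2\rceil$ independent copies. For each $y\in[-b,b]^n$, the mean of $\|(x-x')y\|_1$ is at most $nb/\sqrt R\le\delta n/M$. So some outcome $x'$ satisfies

$$E\|(x-x')Z'\|_1+\hat E\|(x-x')z'\|_1\le2\delta n/M.$$

All such averages lie in one fixed family of at most $(n+1)^{nR}$ matrices.

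Fix $x'$ in this family and $a$ in the net. Because column sums are at most one, each of the $nK$ sample entries changes $\hat G(x',a)$ by at most $2bM/K$. Hence

$$P\big(|\hat G(x',a)-G(x',a)|>\delta n\big)\le2\exp\big(-\delta^2nK/(2b^2M^2)\big).$$

A union bound applies when $K\ge C_\delta\log n$. Returning to general $x$ and general $a$ in the ball adds at most $2\delta n$ each. □

*Proof of Theorem 9.* Choose $\delta$ small in terms of $\varepsilon$ and $\eta$. We work on the event that (7) and Lemma 11 hold. By (6), for every substochastic $x$,

$$\Phi_M(xz),\ \Phi_M(xz'),\ \Phi_M(xZ)\quad\text{differ by at most }7\delta n. \tag{9}$$

Together with Lemma 5, this gives $\Phi(z_\pi)\ge\Phi(Z_\pi)-C\delta n$ for every $\pi$. It also gives $\Phi(z_\pi)\le\Phi(Z_\pi)+C\delta n$ whenever $z_\pi$ is regular. A fixed sequence attaining $\mathrm{OPT}_\infty$ has regular $z_\pi$ with probability at least $1-C\delta$. This proves the statement about $\mathrm{OPT}$.

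*Groups.* Laws with fourth moment at most one form a totally bounded set in the Wasserstein-1 distance. We can therefore divide the jobs into $T\le C_\delta$ groups so that two durations in the same group can be coupled with mean absolute difference at most $\delta/M$.

Call two sequences *similar* if they use the same group in each position. There are at most $T^n$ similarity classes. They have equal size, so each has at least $n!/T^n$ members. Coupling position by position, and using (6) and Lemma 5, we get

$$|\Phi_M(Z_{\pi,A})-\Phi(Z_{\pi_0,A})|\le C\delta n\qquad\text{for similar }\pi,\pi_0\text{ and all }A. \tag{10}$$

*Lower bound.* Let $\pi_0$ attain $r=r(\lambda-\varepsilon n)$, and let $\Pi$ be its class. If $\pi\in\Pi$ and $|A|<r$, then (9) and (10) give

$$\Phi_M(z'_{\pi,A})<\lambda-\varepsilon n+C\delta n\le\lambda-C_1\delta n.$$

Lemma 7 now gives $N(\lambda)\ge r!/(2T^nH^r)$. Here $H\le C_\delta$ by the assumption on $K$, and $r!\ge n^re^{-n}$. The lower bound follows.

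*Upper bound.* For each class, choose a representative $\pi_0$ and a set $A$ with $|A|\le r(\lambda+\varepsilon n)$ and $\Phi(Z_{\pi_0,A})\ge\lambda+\varepsilon n$. Branch on the group in every position, and then on the job in each position of $A$. There are at most $T^nn^{r(\lambda+\varepsilon n)}$ leaves.

A nonempty leaf is a face of the assignment polytope, so it contains a sequence $\pi$ similar to $\pi_0$. Every $x$ in the leaf has $x_{i\pi(i)}=1$ for $i\in A$. By independence, the conditional expectation of $xZ$ given those jobs' durations is $Z_{\pi,A}$. Thus (9), Jensen's inequality and (10) give

$$Q(x)\ge\Phi_M(xz)\ge\Phi_M(Z_{\pi,A})-7\delta n\ge\Phi(Z_{\pi_0,A})-C\delta n\ge\lambda.\qquad\square$$

### 6.2 Small Optimality Gaps

For Theorem 10 we must show that an optimal sequence has few positions to spare. The next lemma does this, and it is proved in Appendix B.

**Lemma 12.** *Under (1), every sequence $\pi$ and every set $A$ of positions satisfy $\Phi(Z_\pi)\ge\Phi(Z_{\pi,A})+c\,(n-|A|-2)$.*

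*Proof of Theorem 10.* Applying Lemma 12 to a sequence that attains $\mathrm{OPT}_\infty$ gives

$$r(\mathrm{OPT}_\infty-\Delta)\ge n-2-\Delta/c\qquad(\Delta\ge0).$$

In the other direction, the average of $Z_{\pi,A}$ over all sets $A$ of size $m$ is $(m/n)Z_\pi$. By convexity and homogeneity, some such $A$ has $\Phi(Z_{\pi,A})\ge(m/n)\Phi(Z_\pi)$. Hence

$$r(\gamma\,\mathrm{OPT}_\infty)\le\lceil\gamma n\rceil\qquad(0\le\gamma\le1).$$

Recall that $\alpha n\le\mathrm{OPT}_\infty\le Cn$. For the lower bound, apply Theorem 9 with $\lambda=(1-\rho)\mathrm{OPT}_\infty-\varepsilon n$. Then $\lambda\le(1-\rho)\mathrm{OPT}$ and $r(\lambda-\varepsilon n)\ge(1-C_0\rho-C\varepsilon)n-2$.

The upper bound is trivial if $\rho=0$. Otherwise take $2\varepsilon\le\rho\alpha$ and $\lambda=(1-\rho)\mathrm{OPT}_\infty+\varepsilon n$. Then $\lambda\ge(1-\rho)\mathrm{OPT}$ and $r(\lambda+\varepsilon n)\le(1-\rho+2\varepsilon/\alpha)n+1$.

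Finally, $n^n=(n!)^{1+o(1)}$ and $C^n=(n!)^{o(1)}$, while $\varepsilon$ and $\eta$ are arbitrary. □

The upper bound in Theorem 10 can be exact. Let each centered duration be $\pm1$ with equal probability, and let $\kappa\le1/2$. Allotting $1$ on $A$ and $0$ elsewhere costs $\kappa|A\setminus\{n\}|$. The price equal to $\kappa(1+Z_{\pi(i)})$ on $A\setminus\{n\}$, and to $\kappa$ elsewhere, has the same value. Thus $r(\gamma\,\mathrm{OPT}_\infty)=\lceil\gamma(n-1)\rceil$. When $K/\log n\to\infty$, proving a fraction $\gamma$ of the optimum then takes $(n!)^{\gamma+o(1)}$ cuts.

## 7 Overtime and Aggregated Cuts

Suppose idle time costs $c^s>0$ and overtime beyond a deadline $d$ costs $c^l\ge0$. In the experiments of [1], $d$ is the sample mean of the total duration plus one sample standard deviation.

**Corollary 13.** *Assume (1), fixed rates $c^s,c^l$, and this choice of $d$. Define $N$ and $\mathrm{OPT}$ from the objective that includes overtime. Then Theorem 10 and the lower bound of Theorem 3 remain valid, with $\kappa=c^s+c^l$.*

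*Proof.* For every doubly stochastic $x$, overtime equals $(\sum_iS_i+\sum_jz_j-d)^+$. This differs from $\sum_iS_i$ by at most $|\sum_jz_j-d|$. The relaxation therefore differs from $Q$, uniformly in $x$, by at most $c^l\hat E|\sum_jz_j-d|$. The mean of this error is at most $2c^l\sqrt n$.

Since $\mathrm{OPT}\ge\alpha n$ with high probability, the error is absorbed by an arbitrarily small change in $\gamma$ or $\rho$. At $\rho=0$, the upper bound $n!$ still holds. □

The heuristic of [1] combines cuts by taking the largest coefficient of each $x_{ij}$, and uses the result to propose sequences. For suitable cuts, the same operation produces a valid lower bound that ordinary cuts cannot match efficiently.

**Proposition 14.** *Assume (1) and no overtime. There are $n$ explicit Benders' cuts whose entrywise maximum is a valid lower bound at every sequence. For every $\eta>0$ and sufficiently large $n$ and $K$, with probability at least $1-\eta$, this one inequality proves $\mathrm{OPT}\ge\alpha n$, whereas $N(\alpha n)\ge\exp(\Omega(n\min\{K,\log n\}))$.*

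*Proof.* For each job $l$, let $\xi_l=\operatorname{sgn}(z_l-\hat Ez_l)$. Use the price $u_i=\kappa+\frac{\kappa_0}{2}(\xi_l-\hat E\xi_l)$ for $i<n$. Its coefficient on $x_{ij}$, for $i<n$, is

$$\tfrac{\kappa_0}{2}\hat E[\xi_l(z_j-\hat Ez_j)]\le\tfrac{\kappa_0}{2}d_j,$$

with equality when $l=j$. The entrywise maximum is therefore inequality (8). Both remaining claims were shown in the proof of Theorem 3, with $\gamma=1$. □

## 8 Conclusions

For equal cost rates and independent durations satisfying (1), Benders' decomposition has a difficulty that neither a faster master solver nor better cut selection can remove. Typical large samples have no short certificate made of its cuts. When $K/\log n\to\infty$, the best cuts have the same leading exponent as partial assignments, and proving optimality takes $(n!)^{1-o(1)}$ of them.

These are statements about the standard formulation. They do not cover dominance rules, reformulations, or inequalities that use integrality to link $x$ with the cost variables. Proposition 14 shows that the last of these can help a great deal. Our constants are large, and we make no numerical prediction for a ten-surgery day. Unequal cost rates and dependent durations are natural next cases.

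## 9 Appendix A: The Big-M Constraints from Section 4

The model in [1] splits waiting and idle times by job and imposes $s_{ij}\le M_1x_{ij}$ and $w_{ij}\le M_2^ix_{ij}$. Here $M_1$ is the largest sample range of a job, and $M_2^i$ is the sum of the $i-1$ largest ranges.

**Proposition 15.** *With equal cost rates, with or without overtime, the linear relaxation of that model at a doubly stochastic $x$ has the same value as the scheduling problem with durations $Y=xz$.*

*Proof.* Summing a feasible solution over $j$ gives $w,s\ge0$ with $w_1=0$ and $w_{i+1}-s_i=w_i+Y_i-a_i$. By induction $w_i\ge W_i$. Also $\sum_{i<n}s_i=\sum_{i<n}(a_i-Y_i)+w_n\ge\sum_{i<n}S_i$. So the relaxation costs at least as much as the scheduling problem.

For the converse, we find an optimal schedule with $\min Y_i\le a_i\le\max Y_i$, where the extremes are over scenarios. The first inequality holds in every optimal schedule. Otherwise we could postpone appointment $i+1$ alone and reduce waiting without changing any actual start.

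Now take $i=n-1,\dots,2$ in turn. If $a_i>\max Y_i$, postpone appointment $i$ alone until equality holds. The actual starts of later jobs and the total idle time are unchanged, and no waiting time increases. Finally, $a_1\le\max Y_1$ by optimality.

In this schedule, $S_i\le\operatorname{range}(Y_i)\le M_1$ and $W_i\le\sum_{l<i}\operatorname{range}(Y_l)\le M_2^i$. Hence $s_{ij}=x_{ij}S_i$ and $w_{ij}=x_{ij}W_i$ are feasible and have the same cost. □

## 10 Appendix B: Proof of Lemma 12 from Section 6

We first show that an optimal price cannot be concentrated on rare events.

**Lemma 16.** *Let the $Y_i$ be independent, with mean zero and $EY_i^4\le1$. Suppose that, of any two consecutive coordinates, at least one has variance at least $\sigma^2$. Then every optimal price $u$ for $\Phi(Y)$ satisfies $E\min\{u_l,1\}\ge c$ for all $l<n$.*

*Proof.* Let $a$ be optimal, so that (3) holds almost surely. Put $R=\lceil20\kappa\rceil$. By the Berry–Esseen theorem, there is a constant $L$ such that any sum of $L$ consecutive $Y_i$ exceeds $1+\sqrt{20R}$ with probability at least $1/4$. Let $B=L+R$.

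*Claim 1: For $0\le s\le n-1-B$, there is $t\in(s,s+B]$ with $\sum_{s<i\le t}a_i\ge1$.*

Put $q=s+L$. If $W_{q+1},\dots,W_{q+R}$ are all positive, then $u_q\ge R$ by (3). This has probability at most $\kappa/R\le1/20$. By Kolmogorov's inequality, some partial sum of $Y_{q+1},\dots,Y_{q+R}$ falls below $-\sqrt{20R}$ with probability at most $1/20$.

Since $1/4>1/10$, there is an outcome and a $t\in[q,q+R)$ with $W_{t+1}=0$ and $\sum_{s<i\le t}Y_i\ge1$. The claim follows from $W_{t+1}\ge\sum_{s<i\le t}(Y_i-a_i)$.

*Claim 2: For integers $m\ge2B$, we have $P(u_l>m+\kappa)\le C/m^2$.*

Suppose $u_l>m+\kappa$. Since $u\in U$, we have $l+m\le n-1$ and $u_l,\dots,u_{l+m}>0$. By (3), $S_l=\dots=S_{l+m}=0$. Let $s<l$ be the last index with $S_s>0$, or $s=0$ if there is none. Then $W_{s+1}=0$.

Applying Claim 1 repeatedly from $s$ gives $t\in(l+m-B,\,l+m]$ with $\sum_{s<i\le t}a_i\ge(t-s)/B$. There is no idle time in $(s,t]$, so $\sum_{s<i\le t}(Y_i-a_i)=W_{t+1}\ge0$. With $\delta=1/(2B)$, it follows that

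$$W^\delta_{t+1}\ge\sum_{s<i\le t}(Y_i-\delta)\ge\delta(t-s)\ge\delta m/2.$$

There are only $B$ possible values of $t$, so Lemma 4 proves the claim.

By Claim 2, there is a constant $m_0\ge1$ with $E(u_l-m_0)^+\le\kappa/2$. Since $Eu_l=\kappa$,

$$E\min\{u_l,1\}\ge\frac{E\min\{u_l,m_0\}}{m_0}\ge\frac{\kappa}{2m_0}.\qquad\square$$

*Proof of Lemma 12.* Choose $D\subseteq\{2,\dots,n-1\}\setminus A$ with no two consecutive elements and $|D|\ge(n-|A|-2)/2$. Let $Y$ be $Z_\pi$ with the positions in $D$ set to zero. Jensen's inequality gives $\Phi(Y)\ge\Phi(Z_{\pi,A})$.

Let $u$ be an optimal price for $Y$. Replacing it by $E[u\mid Y]$, we may assume it is independent of the durations in positions $D$. We now change $u$ in those positions so that it charges for them as well.

For $i\in D$, put

$$\ell_i=(u_{i-1}-1)^+,\qquad h_i=u_{i+1}+1,\qquad p_i=E\min\{u_{i-1},1\}.$$

Then $\ell_i\le u_i\le h_i$, $E\ell_i=\kappa-p_i$ and $Eh_i=\kappa+1$. Lemma 16 gives $c\le p_i\le1$. Write $X_i=Z_{\pi(i)}$ and define

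$$\beta_i=\frac{p_i}{1+p_i}\Big(1+\frac{\operatorname{sgn}X_i-E\operatorname{sgn}X_i}{2}\Big)\in[0,1],\qquad \tilde u_i=\ell_i+\beta_i(h_i-\ell_i).$$

Keep $\tilde u_i=u_i$ outside $D$. Since $D$ has no consecutive elements and $\ell_i\le\tilde u_i\le h_i$, we have $\tilde u\in U$. By independence, for $i\in D$,

$$E\tilde u_i=\kappa,\qquad E[(\tilde u_i-\kappa)X_i]=\tfrac12p_iE|X_i|\ge c\sigma/2.$$

Thus $\tilde u$ is a price, and

$$\Phi(Z_\pi)\ge\langle\tilde u,Z_\pi\rangle\ge\Phi(Y)+c\sigma|D|/2.$$

The bounds on $\Phi(Y)$ and $|D|$ complete the proof. □

## 11 References

[1] C. Mancilla and R. H. Storer, "Stochastic sequencing and scheduling of an operating room," Lehigh University, 2009.

[2] B. Denton and D. Gupta, "A sequential bounding approach for optimal appointment scheduling," *IIE Transactions*, vol. 35, pp. 1003–1016, 2003.

[3] B. Denton, J. Viapiano, and A. Vogl, "Optimization of surgery sequencing and scheduling decisions under uncertainty," *Health Care Management Science*, vol. 10, pp. 13–24, 2007.

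[4] Q. Kong, C.-Y. Lee, C.-P. Teo, and Z. Zheng, "Appointment sequencing: Why the smallest-variance-first rule may not be optimal," *European Journal of Operational Research*, vol. 255, pp. 809–821, 2016.

[5] K. S. Shehadeh, A. E. M. Cohn, and M. A. Epelman, "Analysis of models for the stochastic outpatient procedure scheduling problem," *European Journal of Operational Research*, vol. 279, pp. 721–731, 2019.

[6] M. A. de Kemp, M. Mandjes, and N. Olver, "Performance of the smallest-variance-first rule in appointment sequencing," *Operations Research*, vol. 69, pp. 1909–1935, 2021.

[7] M. A. Begen, R. Levi, and M. Queyranne, "A sampling-based approach to appointment scheduling," *Operations Research*, vol. 60, pp. 675–681, 2012.

[8] T. L. Magnanti and R. T. Wong, "Accelerating Benders decomposition: Algorithmic enhancement and model selection criteria," *Operations Research*, vol. 29, pp. 464–484, 1981.

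[9] G. Laporte and F. Louveaux, "The integer L-shaped method for stochastic integer programs with complete recourse," *Operations Research Letters*, vol. 13, pp. 133–142, 1993.

[10] R. G. Jeroslow, "Trivial integer programs unsolvable by branch-and-bound," *Mathematical Programming*, vol. 6, pp. 105–109, 1974.

[11] V. Chvátal, "Hard knapsack problems," *Operations Research*, vol. 28, pp. 1402–1411, 1980.

[12] D. Dadush and S. Tiwari, "On the complexity of branching proofs," *Computational Complexity Conference*, 2020.

[13] S. S. Dey, Y. Dubey, and M. Molinaro, "Lower bounds on the size of general branch-and-bound trees," *Mathematical Programming*, vol. 198, pp. 539–559, 2023.

[14] H. Hijazi, P. Bonami, and A. Ouorou, "An outer-inner approximation for separable mixed-integer nonlinear programs," *INFORMS Journal on Computing*, vol. 26, pp. 31–44, 2014.

[15] S. S. Dey, M. Molinaro, and J. Xu, "Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs," arXiv:2604.23383, 2026.

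[16] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM Journal on Computing*, vol. 45, pp. 1835–1869, 2016.

[17] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, 2009.

[18] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, pp. 148–188, 1989.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
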